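# Tight piecewise convex underestimators in several variables: the number of pieces for analytic, $\mathcal C^4$ and typical functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Gounaris and Floudas obtained the convex envelope of a univariate function from finitely many αBB underestimators. We study how many such pieces are needed to come within $\epsilon$ of the envelope on a box of fixed dimension $n\ge2$. For every analytic function, a partition into $O(\epsilon^{-(n-1)/4})$ polytopes suffices. A quartic shows that this order is optimal, even with arbitrary convex cells and arbitrary quadratic perturbations. The optimal exponent becomes $(n-1)/3$ if the cells must be boxes, and it is $n/4$ for polytopes over a bounded set of $\mathcal C^4$ functions. Typical functions obey a different law. On an open dense set of $\mathcal C^2$ functions, $O(\epsilon^{-\sqrt{n/2}})$ boxes suffice, while on a nonempty open set of $\mathcal C^4$ functions the exponent is at least $\sqrt{n/2}-O(n^{1/4})$. The bounds count pieces, not running time, and their constants may depend on the function and on $n$.

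**Keywords** Global optimization · Convex underestimation · αBB · Convex envelopes · Multivariate functions

## 1 Introduction

Deterministic global optimization derives its lower bounds from convex underestimators, and the best of these is the convex envelope. In phase equilibrium, the envelope of the Gibbs energy is itself the object of interest (McDonald and Floudas 1995). Envelopes are known for special terms, such as the bilinear one (McCormick 1976). For a general $\mathcal C^2$ function on a box $[x^L,x^U]$, the standard substitute is the αBB underestimator (Maranas and Floudas 1994; Adjiman et al. 1998):

$$P(x)=f(x)-\sum_{v=1}^n\alpha_v(x_v-x_v^L)(x_v^U-x_v),\qquad \alpha_v\ge0. \tag{1}$$

Meyer and Floudas (2005) made the subtracted quadratic piecewise, and Skjäl et al. (2012) allowed it to be nondiagonal.

Gounaris and Floudas (2008a) built (1) on each part of a partitioned interval and took the convex envelope of the pieces. By placing a breakpoint at each of finitely many inflection points, they recovered the envelope of $f$ itself, so that the gap closes at the root node. Their multivariate sequel (2008b) works through one-dimensional projections. This leaves the question of how much partitioning the envelope requires in $n$ variables.

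The error of (1) is quadratic in the width of the box, so $O(\epsilon^{-n/2})$ pieces give accuracy $\epsilon$. The same order governs approximation by tangent planes (Dudley 1974; Pirani 2026), and the pointwise order two cannot in general be improved by convex relaxations (Bompadre and Mitsos 2012). Order three has been reached with bounds that are valid only on boxes containing a minimizer (Dym 2020), and with a nonconvex underestimator (Kumar and Bajaj 2026). Zhu et al. (2026) give polyhedral relaxations that converge to the convex hull. We know of no published bound below $\epsilon^{-n/2}$ on the number of αBB pieces needed for the whole envelope of a general smooth function.

Table 1 shows what we prove for $n\ge2$. For analytic functions, the optimal number of pieces grows more slowly than the square root of the classical bound. Its exponent $(n-1)/4$ vanishes at $n=1$, the case of Gounaris and Floudas. For typical functions the exponent is not even linear in $n$. When $n=100$, the classical exponent is $50$, the worst analytic one is $24.75$, and the typical one is at most $6$.

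**Table 1** Exponents $\beta$ in the number $\epsilon^{-\beta}$ of pieces

| Functions | Cells | Sufficient | Necessary |
|---|---|---|---|
| Analytic | Polytopes | $(n-1)/4$ | $(n-1)/4$, for one quartic |
| Analytic | Boxes | $(n-1)/3$ | $(n-1)/3$, for the same quartic |
| Ball of $\mathcal C^4$ | Polytopes | $n/4$ | $n/4$, in the worst case over the ball |
| Typical (Theorem 3) | Boxes | less than $\sqrt{n/2}$ | $\sqrt{n/2}-O(n^{1/4})$, on an open subset of $\mathcal C^4$ |

Except in the second row, the lower bounds hold for all convex cells and all quadratic perturbations. They therefore cover the spline and nondiagonal variants.

Several ideas are borrowed. Weighing curvature against a fourth derivative on a stopping-time grid goes back to Fefferman and Phong (1978). Our cuts are a local, polyhedral form of the fact that the region where a cubic is convex is a spectrahedron (Ahmadi and Zhang 2022). They are counted by position and slope, as in Dudley (1974), and with the parametrization of Minty (1962). Lemma 2(b) is a maximum principle in the spirit of Oberman (2007). Branching on a few variables is due to Vavasis (1992) and Epperly and Pistikopoulos (1997), among others. The dimension count behind the square root is the one familiar from Barvinok (1995) and Pataki (1998).

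## 2 Theoretical results

Let $n\ge2$, scale the domain to $D=[0,1]^n$, and let $f$ be at least $\mathcal C^2$ on a neighbourhood of $D$. We write $H$ for its Hessian, $\phi$ for its convex envelope on $D$, and $g=f-\phi\ge0$ for the *gap*. The gap is lower semicontinuous (Rockafellar 1970, Theorem 10.2), and convexity of $\phi$ gives

$$g(x)\ge f(x)-\tfrac12\big(f(x+z)+f(x-z)\big)\qquad\text{if }x\pm z\in D. \tag{2}$$

Throughout, $\epsilon$ is small. The notation $A\lesssim B$ means $A\le cB$, with $c$ independent of $\epsilon$ and of the level of partitioning.

A *piece* consists of a compact convex cell $C\subseteq D$ with nonempty interior and a function $P=f-q$ that is convex on $C$. Here $q$ is a polynomial of degree at most two that is nonnegative on $C$. It is an *αBB piece* if $C$ is a polytope inside a box $[x^L,x^U]\subseteq D$ and $P$ has the form (1). It is a *box piece* if, in addition, $C$ is that box.

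Given finitely many pieces whose cells cover $D$, let $U$ be the convex envelope of $x\mapsto\min\{P_i(x):x\in C_i\}$. Then $U\le\phi$. We call the family *$\epsilon$-tight* if $U\ge\phi-\epsilon$. Since $\phi-\epsilon$ is convex, this is equivalent to

$$q_i\le g+\epsilon\quad\text{on }C_i,\quad\text{for every }i. \tag{3}$$

An $\epsilon$-tight family gives a lower bound within $\epsilon$ of $\min_D(f(x)-p\cdot x)$ for all vectors $p$ at once.

Let $N_{\rm any}(f,\epsilon)$ be the least size of an $\epsilon$-tight family. Let $N_{\rm poly}$ and $N_{\rm box}$ be the least sizes when the cells have disjoint interiors and the pieces are αBB pieces or box pieces, respectively. Then $N_{\rm any}\le N_{\rm poly}\le N_{\rm box}$.

By (3), a piece has to be accurate only where the gap is small, and there $f$ is nearly convex. The construction below uses this fact.

Suppose that $f$ is $\mathcal C^4$. After multiplying $f$ by a constant, we may assume that its derivatives of orders one to four have multilinear norm at most $1$ on a fixed neighbourhood of $D$. This neighbourhood contains $D'=[-\epsilon,1+\epsilon]^n$. For a *level* $r\in\{1,\frac12,\frac14,\dots\}$ and $x\in D'$, define

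$$w_r(t)=\min\{r,\ t+\epsilon,\ 1+\epsilon-t\},\qquad W_r(x)=\operatorname{diag}\big(w_r(x_v)\big).$$

Call $z$ *admissible at $x$* if $z=W_r(x)\zeta$ with $|\zeta|\le1$. Then $|z|\le r$ and $x\pm z\in D'$. We measure nonconvexity by the continuous function

$$\sigma_r(x)=\max\{-z^TH(x)z:\ z\text{ admissible at }x\}. \tag{4}$$

It satisfies $0\le\sigma_{r/2}\le\sigma_r\le1$. Let $Z_r(\tau)$ be the boundary of $\{\sigma_r>\tau\}$ relative to $D'$.

Put $\theta=1/(20n)$. Let $\mathcal I_r$ consist of the maximal closed dyadic intervals $I\subseteq[0,1]$ with $|I|\le\theta\omega_I$, where $\omega_I=\min_Iw_r$. Let $I^*$ be $I$ extended by $2\omega_I/3$ on both sides. Since $w_r$ is 1-Lipschitz, maximality gives

$$\tfrac\theta4\max_Iw_r\le|I|\le\theta\min_Iw_r. \tag{5}$$

Three properties follow.

- **(G1)** The number of intervals in $\mathcal I_r$ is $\lesssim\int_0^1dt/w_r(t)\lesssim K_r:=1/r+\log(1/\epsilon)$.
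- **(G2)** Each of them is a union of at most eight members of $\mathcal I_{r/2}$, because $w_r/2\le w_{r/2}\le w_r$.
- **(G3)** On $I^*$ we have $\omega_I/3\le w_r\le2\omega_I$. Hence each point lies in $O(1)$ of the intervals $I^*$.

A *box of level $r$* is a product $B=\prod I_v$ with $I_v\in\mathcal I_r$. We write $\omega_v=\omega_{I_v}$ and $B^*=\prod I_v^*\subseteq D'$.

To *accept* a polytope $C\subseteq B$ means to equip it with (1), using the bounds of $B$ and

$$t_C=\max_C\sigma_r,\qquad \alpha_v=\frac{t_C}{2\omega_v^2}.$$

Every vector $\operatorname{diag}(\omega_v)\zeta$ with $|\zeta|\le1$ is admissible throughout $B$. Thus $H+2\operatorname{diag}(\alpha_v)\succeq0$ on $C$, and

$$0\le q\le n\theta^2t_C/8\le t_C/100\quad\text{on }C. \tag{6}$$

### 2.1 Inner algorithm

For $y\in D'$, let $z(y)$ be the lexicographically first maximizer in (4). Let $a(y)=D^3f(y)[z(y),z(y),\cdot\,]$, so that $|a(y)|\le r^2$.

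The input is a polytope $C$ in a box of level $r$. While $C$ contains both a point with $\sigma_r>r^4$ and a point with $\sigma_r\le r^4$, repeat the following steps.

1. Choose a *cut point* $y\in C\cap Z_r(r^4)$. One exists because $C$ is connected, and it satisfies $\sigma_r(y)=r^4$.
2. Accept $C\cap\{x:a(y)\cdot(x-y)\le r^4/4\}$.
3. Replace $C$ by $C\cap\{x:a(y)\cdot(x-y)\ge r^4/4\}$.

### 2.2 Outer algorithm

Start with all boxes of level $1$. To process a polytope in a box $B$ of level $r$, run the inner algorithm. If the remainder $C$ is nonempty, apply the first of these rules that fits.

- **(R1)** If $\sigma_r>r^4$ on $C$, accept $C$.
- **(R2)** If $t_C\le\epsilon$, accept $C$.
- **(R3)** If $\sigma_r\ge t_C/2$ on $B^*$, accept $C$.
- **(R4)** Otherwise, process the intersections of $C$ with the boxes of level $r/2$ inside $B$.

If (R1) fails, then $t_C\le r^4$. Hence every polytope entering level $r$ satisfies $\sigma_r\le16r^4$. For the same reason, the algorithm does not go beyond the first level $r_0$ with $r_0^4\le\epsilon$. At the end we delete the accepted polytopes with empty interior.

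*Illustrative example*

Take $f_0(x)=(|x|^2-1)^2$ on $[-2,2]^n$, and ignore the normalizations. Its envelope vanishes on the unit ball and equals $f_0$ outside it. At fine levels, $\sigma_r=4r^2\max\{0,1-|x|^2\}$. The cut points lie just inside the unit sphere, and $a(y)=8r^2y$. The cuts thus follow the sphere with facets of width about $r$. What remains penetrates the ball to depth $O(r^2)$, so that $\alpha=O(r^2)$ and $q=O(r^4)$. A box in general position would penetrate to depth about $r$.

## 3 Tightness of the proposed underestimator

We first establish four lemmas. Let $\phi'$ be the convex envelope of $f$ on $D'$, and let $g'=f-\phi'$.

**Lemma 1** *On $D$ we have $g'\le g+2n\epsilon$.*

*Proof* Write $x\in D$ as a convex combination of points of $D'$. In each coordinate, clip these points to $[0,1]$. This moves each of them, and their mean, by at most $\epsilon$. Then restore the mean by contracting all of them towards $0$ or towards $1$. These second moves have a common sign, so their average length is at most $\epsilon$. The new points lie in $D$, and the average value of $f$ has changed by at most $2n\epsilon$. Hence $\phi(x)\le\phi'(x)+2n\epsilon$. □

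**Lemma 2** *Let $x$ lie in a box $B$ of level $r$. Then*

*(a) $g'(x)\ge\sigma_r(x)/2-r^4/24$;*

*(b) $g'(x)\ge\frac1{18}\min_{B^*}\sigma_r$.*

*Proof* Part (a) is (2) on $D'$, with $z=z(x)$ and Taylor's theorem.

For (b), suppose that $t=\min_{B^*}\sigma_r>0$, and take $0<\lambda<2t/9$. Put $W=W_r(x)$ and $E=\{y:|W^{-1}(y-x)|\le\frac12\}\subseteq B^*$. Since $x$ is interior to $D'$, there is an affine $\ell\le f$ on $D'$ with $\ell(x)=\phi'(x)$. Consider

$$F(y)=f(y)-\ell(y)+\lambda|W^{-1}(y-x)|^2.$$

For $y\in E$ we have $w_r(y_v)\le\frac32w_r(x_v)$, so $|W^{-1}z(y)|\le\frac32$. The second derivative of $F$ at $y$ along $z(y)$ is therefore at most $-t+9\lambda/2<0$. Thus $F$ attains its minimum over $E$ on the boundary, where $F\ge\lambda/4$. This gives $g'(x)=F(x)\ge\lambda/4$. Let $\lambda\to2t/9$. □

**Lemma 3** *On every polytope accepted by the inner algorithm, $\sigma_r\ge r^4/2$. The points $y,y'$ of any two cuts made in the same box satisfy*

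$$\max_v\ \omega_v|a_v(y)-a_v(y')|\ge2r^4. \tag{7}$$

*In particular, the inner algorithm terminates.*

*Proof* Let $y$ be a cut point and $z=z(y)$. Taylor's theorem for $x\mapsto z^TH(x)z$ gives

$$-z^TH(x)z\ge r^4-a(y)\cdot(x-y)-\tfrac12r^2|x-y|^2\qquad(x\in D). \tag{8}$$

If $x$ lies in the same box as $y$, then $z/(1+\theta)$ is admissible at $x$, and $|x-y|^2\le n\theta^2r^2$. Hence

$$(1+\theta)^2\sigma_r(x)\ge(1-n\theta^2/2)\,r^4-a(y)\cdot(x-y). \tag{9}$$

The first claim follows.

Suppose that $y'$ is chosen after $y$. Then $a(y)\cdot(y'-y)\ge r^4/4$. Applying (9) to the cut point $y'$, with $x=y$, gives $a(y')\cdot(y'-y)\le r^4/8$. Subtracting and using $|y'_v-y_v|\le\theta\omega_v$ yields (7). Since $a$ is bounded, there are finitely many cuts. □

The last lemma is a version of a standard covering estimate (see Yomdin and Comte 2004). *Definable* refers to the o-minimal structure $\mathbb R_{\rm an}$. It contains the semialgebraic sets and the restrictions of analytic functions to compact boxes, and it is closed under first-order definitions. We use the following facts (van den Dries 1986; 1998, Chaps. 3 and 4).

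- The members of a definable family have a uniformly bounded number of connected components.
- The boundary of a definable subset of $\mathbb R^n$ has dimension below $n$. The graph of a definable map has the dimension of its domain.
- Dimension depends definably on parameters. A set of dimension at most $k$ has only finitely many slices $\{x_j=c\}$ of dimension $k$.

**Lemma 4** *Consider a definable family of sets $Z\subseteq\mathbb R^p$ of dimension at most $k$. On each axis take at most $K$ closed intervals, with no point in more than $b$ of them. Then each $Z$ meets $O(K^k)$ of the product boxes. The constant depends only on the family and on $b$.*

*Proof* The endpoints divide each axis into points and open intervals. Call the products of these *atoms*. An atom lies in at most $b^p$ boxes and misses the others. So it suffices to count the atoms met by $Z$. We use induction on $p$, the case $p=0$ being trivial.

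The slices of $Z$ by the $O(K)$ grid hyperplanes belong to definable families in $\mathbb R^{p-1}$. All but $O(1)$ of them have dimension at most $k-1$, which means that they are empty if $k=0$. By induction, $Z$ meets $O(K^k)$ atoms that lie in grid hyperplanes.

An open atom met by $Z$ either contains a whole component of $Z$, or has on its boundary one of the atoms just counted. There are $O(1)$ components, and each atom borders at most $2^p$ open atoms. □

**Theorem 1** *Let $n\ge2$, and let $f$ be defined on a neighbourhood of $D$.*

*(a) If $f$ is analytic, then $N_{\rm poly}(f,\epsilon)\lesssim\epsilon^{-(n-1)/4}$ and $N_{\rm box}(f,\epsilon)\lesssim\epsilon^{-(n-1)/3}$.*

*(b) If $f$ is $\mathcal C^\infty$, then $N_{\rm poly}(f,\epsilon)\lesssim\epsilon^{-(n-1)/4-\gamma}$ for every fixed $\gamma>0$.*

*(c) If $f$ is $\mathcal C^4$, then $N_{\rm poly}(f,\epsilon)\lesssim\epsilon^{-n/4}$. Under the normalization of Sect. 2, the constant depends only on $n$.*

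*Proof* By Lemma 3 the algorithm is finite, so its cells partition $D$. We check (3) using (6).

- A cell accepted by the inner algorithm or by (R1) has $r^4/2\le\sigma_r\le16r^4$. By Lemma 2(a), $q\le0.16r^4\le5r^4/24\le g'$.
- Under (R2), $q\le\epsilon$.
- Under (R3), Lemma 2(b) gives $q\le t_C/36\le g'$.

By Lemma 1 the family is $2n\epsilon$-tight, and the factor $2n$ affects only constants. The number of cells is at most the number of cuts plus the number of boxes processed.

*Part (a), polytopes.* The sets $Z_r(\tau)$ form a definable family with parameters $(\epsilon,r,\tau)$. So do the graphs

$$\{(y,a(y)):y\in Z_r(r^4)\}\subseteq\mathbb R^{2n}.$$

All these sets have dimension at most $n-1$.

Apply Lemma 4 to the graphs. Use $\mathcal I_r$ on the first $n$ axes, and divide $[-r^2,r^2]$ into intervals of length $r^3$ on the others. By (7) and $\omega_v\le r$, two cuts made in one box have their vectors $a$ in different cubes. So there are $O(K_r^{n-1})$ cuts at level $r$.

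If (R4) is applied in $B$, then $\epsilon<t_C\le r^4$. Moreover, $B^*$ contains a point with $\sigma_r=t_C$ and a point with $\sigma_r<t_C/2$. Hence $B^*$ meets $Z_r(\tau)$, where $\tau$ is the largest number of the form $2^i\epsilon$ below $t_C$. There are $O(1+\log(r/r_0))$ possible values of $\tau$. By (G3) and Lemma 4, each accounts for $O(K_r^{n-1})$ boxes.

With (G1) and (G2), the total number of cells is therefore

$$\lesssim K_1^n+\sum_{r\ge r_0}K_r^{n-1}\big(1+\log(r/r_0)\big)\lesssim r_0^{-(n-1)}+\log^{n+1}(1/\epsilon)\lesssim\epsilon^{-(n-1)/4}. \tag{10}$$

*Part (a), boxes.* Omit the inner algorithm, so that always $C=B$. Replace (R1) by the rule that accepts $B$ when $t_B\ge r^3$. In that case, let $y\in B$ attain $t_B$. The bound on the third derivative, applied with $z(y)$, gives

$$\sigma_r\ge(t_B-\sqrt n\,\theta r^3)/(1+\theta)^2\ge t_B/2\quad\text{on }B.$$

Lemma 2(a) then gives $g'\ge t_B/5\ge q$. Rule (R4) now applies only if $\epsilon<t_B<r^3$. The count (10), with $r_0$ of order $\epsilon^{1/3}$, gives the claim.

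*Part (b).* For normalized polynomials of degree below $k$, the coefficients can be included among the parameters of the definable families. The constant in (10) then depends only on $n$ and $k$.

Fix $k\ge5$ and divide $D$ into cubes $Q$ whose side $h$ is of order $\epsilon^{1/k}$. On each cube take the Taylor polynomial $p$ of $f$ of degree $k-1$. After rescaling $Q$ to $D$, these polynomials have uniformly bounded derivatives on $[-1,2]^n$. So each $Q$ has an $\epsilon$-tight partition for $p$ with $O(\epsilon^{-(n-1)/4})$ cells.

On $Q$ we have $|f-p|\lesssim h^k$ and $\|\nabla^2(f-p)\|\lesssim h^{k-2}$. Increasing each $\alpha_v$ by $O(h^{k-2})$ turns the pieces for $p$ into pieces for $f$, and changes their values by $O(\epsilon)$. The envelope of $p$ on $Q$ is at least $\phi-O(\epsilon)$. We obtain an $O(\epsilon)$-tight partition with $O(\epsilon^{-(n-1)/4-n/k})$ cells. Take $k\ge n/\gamma$.

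*Part (c).* There are $O(K_r^n)$ boxes of level $r$, and $\sum_{r\ge r_0}K_r^n\lesssim\epsilon^{-n/4}$. So it suffices to show that level $r$ has $O(K_r^n)$ cuts.

Group the boxes by the numbers $\kappa_v\in\{r,r/2,\dots\}$ for which $\kappa_v/2<\omega_v\le\kappa_v$. If $y,y'$ are cut points in one group, then $z(y)/3$ is admissible at $y'$. The left side of (8) at $x=y'$ is thus at most $9r^4$. Adding the same inequality with $y$ and $y'$ exchanged gives

$$(a(y)-a(y'))\cdot(y-y')\le16r^4+r^2|y-y'|^2.$$

Attach to each cut the vectors $\xi=(y_v/\kappa_v)_v$, $b=(\kappa_va_v(y)/r^4)_v$ and $\mu=2\xi-b$. Since $|y-y'|\le r|\xi-\xi'|$, we get

$$(\mu-\mu')\cdot(\xi-\xi')\ge|\xi-\xi'|^2-16.$$

So $|\mu-\mu'|\le1$ implies $|\xi-\xi'|\le5$ and $|b-b'|\le11$. By (5), the first condition leaves $O(1)$ boxes for $y'$. By (7), the second leaves $O(1)$ cuts in each of them. Hence any set of diameter $1$ contains the vectors $\mu$ of $O(1)$ cuts of the group.

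Now $|b_v|\le\kappa_v/r^2$. If $\kappa_v=r$, then $0\le\xi_v\le\kappa_v/r^2$. If $\kappa_v<r$, then $y_v$ is within $2\kappa_v$ of $0$ or $1$. In both cases $\mu_v$ lies in at most two intervals of length $O(1+\kappa_v/r^2)$. The group therefore has $O\big(\prod_v(1+\kappa_v/r^2)\big)$ cuts. Summing over the dyadic values $\epsilon\le\kappa_v\le r$ gives $O(K_r^n)$. □

The exponents in (a) and (c) cannot be lowered.

**Theorem 2** *Let $n\ge2$.*

*(a) For $f_0(x)=(|x|^2-1)^2$ on $[-2,2]^n$, we have $N_{\rm any}(f_0,\epsilon)\gtrsim\epsilon^{-(n-1)/4}$ and $N_{\rm box}(f_0,\epsilon)\gtrsim\epsilon^{-(n-1)/3}$.*

*(b) There is a bounded subset of $\mathcal C^4(\mathbb R^n)$ that contains, for every small $\epsilon$, a function with $N_{\rm any}(f,\epsilon)\gtrsim\epsilon^{-n/4}$.*

*Proof* Suppose that $f\ge0$ and that a cell of an $\epsilon$-tight family contains two zeros $a,b$ of $f$. Its piece is convex, is nonpositive at $a$ and $b$, and is at least $\phi-\epsilon\ge-\epsilon$. Therefore

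$$-\epsilon\le f-q\le0\quad\text{on the segment }[a,b]. \tag{11}$$

(a) Let $a,b$ lie in one cell and on the unit sphere. Put $c=(a+b)/2$ and $z=(b-a)/2$, so that $f_0(c+sz)=|z|^4(1-s^2)^2$. The fourth difference at $s=0,\pm\frac12,\pm1$ annihilates $q$, and (11) gives $\frac32|z|^4\le8\epsilon$. Each cell thus meets the sphere in a set of diameter $O(\epsilon^{1/4})$. This proves the first bound.

For box pieces, consider only the part of the sphere where all coordinates are at least $1/(2\sqrt n)$. It has positive area. A box containing two such points $a,b$ also contains their coordinatewise minimum $y$, and

$$1-|y|^2=\tfrac12\sum_v|a_v^2-b_v^2|\ge|z|/\sqrt n,\qquad |y\cdot z|=|(y-c)\cdot z|\le|z|^2.$$

Since $\nabla^2q\preceq H(y)=4(|y|^2-1)I+8yy^T$ and $q(a),q(b)\ge0$, we obtain

$$q(c)\ge-\tfrac12z^T\nabla^2q\,z\ge2|z|^3/\sqrt n-4|z|^4.$$

By (3), $q(c)\le|z|^4+\epsilon$. We already know that $|z|^4\lesssim\epsilon$, so $|z|\lesssim\epsilon^{1/3}$. This proves the second bound.

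(b) The functions $f(x)=h^4\sum_v\sin^2(\pi x_v/h)$, with $0<h\le1$, are bounded in $\mathcal C^4$ and vanish on $h\mathbb Z^n$.

For $\|\lambda\|_\infty=1$, the function $F_\lambda(s)=\sum_v\sin^2(\pi\lambda_vs)$ is analytic, bounded and nonconstant on $\mathbb R$. It is therefore not a polynomial on $[0,1]$. By compactness, its uniform distance on $[0,1]$ from the quadratics is at least some $c_n>0$ independent of $\lambda$.

A segment from a lattice point $a$ to another lattice point contains a segment $\{a+sh\lambda:0\le s\le1\}$, on which $f=h^4F_\lambda(s)$. Take $h=(2\epsilon/c_n)^{1/4}$. By (11), no cell contains two lattice points, so there are at least $h^{-n}$ cells. □

## 4 Typical functions

The Hessian of $f_0$ has corank $n-1$ at the points of the unit sphere, where the gap vanishes. Most functions are far less degenerate.

For $x\in D$, let $I(x)=\{v:0<x_v<1\}$. Let $H_J$ denote the principal submatrix of $H$ with index set $J$. Define

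$$m(f)=\max\{\dim\ker H_J(x):\ g(x)=0,\ J\supseteq I(x),\ H_J(x)\succeq0\}.$$

Let $m_n$ be the largest integer $m$ with $m(m+3)/2\le n$. Then $1\le m_n<\sqrt{2n}$ and $m_n=\sqrt{2n}-O(1)$.

**Lemma 5** *For every $\mathcal C^2$ function, $N_{\rm box}(f,\epsilon)\lesssim\epsilon^{-m(f)/2}+\log(1/\epsilon)$.*

*Proof* Passing to a sub-box with the same $\alpha$ only decreases $q$. By compactness, it therefore suffices to find, for each $y\in D$, a radius $\rho>0$ independent of $\epsilon$ such that

$$Q_\rho=\{x\in D:\|x-y\|_\infty\le\rho\}$$

has a partition of the stated size that satisfies (3). Indeed, each cube of a fixed fine grid lies in one of finitely many such boxes and inherits its partition.

If $g(y)>0$, one piece suffices for small $\rho$. Suppose that $g(y)=0$. Put $I=I(y)$ and reflect coordinates so that $y_v=0$ for $v\notin I$. Call $J\supseteq I$ *good* if $H_J(y)\succeq0$, and *bad* otherwise. By (2), $I$ is good.

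For each good $J$, choose $J'\subseteq J$ with $H_{J'}(y)\succ0$ and $|J\setminus J'|\le m(f)$. Set $\alpha^J_v=0$ for $v\in J'$ and $\alpha^J_v=A$ otherwise. For large $A$, the Schur complement shows that $H(y)+2\operatorname{diag}(\alpha^J)\succ0$. For each bad $J$, choose a unit vector $z_J$ supported on $J$ with $z_J^TH(y)z_J<0$.

Now fix $c\in(0,1]$ and $\rho\le\frac12$ so small that $2\rho\le y_v\le1-2\rho$ for $v\in I$ and, throughout $Q_{2\rho}$,

$$H+2\operatorname{diag}(\alpha^J)\succ0\quad(J\text{ good}),\qquad z_J^THz_J\le-8c\quad(J\text{ bad}).$$

Let $t$ run through $\rho,\rho/2,\dots,t_0$, where $t_0$ is the first value with $t_0^2\le\epsilon$. For $x\in Q_\rho$, put $J_t(x)=I\cup\{v:x_v>t\}$. The set $J_\rho(x)=I$ is good. Assign to $x$ the last $t$ for which $J=J_t(x)$ is good. Group the points by $t$, by $J$ and, if $t>t_0$, by the bad set $J^+=J_{t/2}(x)$. This partitions $Q_\rho$ into boxes, with $O(1)$ boxes for each $t$.

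On the closure of each such box, $g+\epsilon\ge ct^2$. For $t=t_0$ this is clear. For $t>t_0$ it follows from (2) with $z=\frac t2z_{J^+}$.

Divide the sides with $v\notin J'$ into parts of length at most $2t\sqrt{c/(nA)}$, and use $\alpha^J$. Then $q\le ct^2$, so (3) holds. The sides with $v\notin J$ have length at most $t$ and need $O(1)$ parts. Only the sides with $v\in J\setminus J'$ need more, namely $O(1/t)$ each. So the value $t$ contributes $O(t^{-m(f)})$ pieces. Sum over $t$. □

**Lemma 6** *The set $\mathcal G=\{f:m(f)\le m_n\}$ is open in $\mathcal C^2(D)$. For every $\mathcal C^4$ function $f$, we have $f+p\in\mathcal G$ for almost every polynomial $p$ of degree at most three.*

*Proof* Let $f_i\notin\mathcal G$ converge to $f$ in $\mathcal C^2$, with witnesses $(x^i,J)$. We may assume that $J$ is fixed and that $x^i\to x$. The envelopes converge uniformly and $g$ is lower semicontinuous, so $g(x)=0$. Also $I(x)\subseteq J$, and $H_J(x)$ is positive semidefinite with corank above $m_n$. Hence $f\notin\mathcal G$, which proves openness.

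Suppose that $(x,J)$ is a witness for $f+p$, with kernel $L\subseteq\mathbb R^J$ of dimension $m>m_n$. Put $I=I(x)$ and $k=\dim(L\cap\mathbb R^I)$. Then $k\ge m-(n-|I|)$.

For $z\in L\cap\mathbb R^I$, the function $s\mapsto(f+p)(x+sz)$ has a supporting line at the interior point $s=0$, and its second derivative vanishes there. So its third derivative vanishes too. Thus the cubic Taylor term of $f+p$ at $x$ vanishes on $L\cap\mathbb R^I$.

Fix the open face containing $x$, and fix $J$, $m$ and $k$. The pairs $(x,L)$ then range over a manifold of dimension at most $|I|+m(|J|-m)$. For each pair, the two vanishing conditions impose

$$m(|J|-m)+\frac{m(m+1)}2+\binom{k+2}3$$

independent affine equations on $p$, because the 3-jet of $p$ at $x$ is arbitrary. Locally, the equations are $\mathcal C^1$ in $(x,L)$.

Since $\binom{k+2}3\ge k$, the triples $(x,L,p)$ form a $\mathcal C^1$ manifold whose dimension exceeds that of the space of polynomials $p$ by at most

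$$|I|-k-\frac{m(m+1)}2\le n-\frac{m(m+3)}2<0.$$

Its projection to that space has measure zero. There are finitely many choices of the face, $J$, $m$ and $k$. □

Since polynomials are dense in $\mathcal C^2(D)$, the two lemmas give the following result.

**Theorem 3** *Let $n\ge2$. The set $\mathcal G$ is open and dense in both $\mathcal C^2(D)$ and $\mathcal C^4(D)$, and it contains almost every cubic perturbation of every $\mathcal C^4$ function. Every $f\in\mathcal G$ satisfies*

$$N_{\rm box}(f,\epsilon)\lesssim\epsilon^{-m_n/2},\qquad\text{where } m_n/2<\sqrt{n/2}.$$

We now show that no choice of convex cells or quadratic perturbations improves the leading term $\sqrt{n/2}$. The example has a stable degeneracy of corank $m$ along a curved manifold. A cell that is long along this manifold is forced to be thin in $m$ other directions.

**Theorem 4** *Let $n=m(m+3)/2+e$ with integers $e\ge m\ge1$. There is a nonempty open subset of $\mathcal C^4(D)$ on which*

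$$N_{\rm any}(f,\epsilon)\gtrsim\epsilon^{-\beta},\qquad\beta=\frac m2\cdot\frac e{e+2m}.$$

*For large $n$, one can choose $m$ so that $\beta\ge\sqrt{n/2}-O(n^{1/4})$.*

*Proof* *Step 1: the functions.* We work on the box $[0,\rho]^m\times[-\rho,\rho]^{n-m}$, with variables $(x,y)$. Write $y=(Y,u)$, where $u\in\mathbb R^e$ and $Y$ is a symmetric $m\times m$ matrix, identified with its upper triangle. Put $s(x)=\sum_vx_v$ and

$$\psi(x)=s(x)|x|^2+s(x)^3,\qquad f_*(x,y)=\tfrac12|y|^2+\tfrac12x^T(Y+|u|^2I)x+\psi(x).$$

For $x\ge0$ we have $|x|\le s(x)$, and therefore

$$\xi^T\nabla^2\psi(x)\xi=2s(x)|\xi|^2+4s(\xi)\,x\cdot\xi+6s(x)s(\xi)^2\ge|x|\,|\xi|^2. \tag{12}$$

Let $f$ be any function with $\|f-f_*\|_{\mathcal C^4}<\rho^2$. In Steps 1 to 3, the implied constants depend only on $n$, and $\rho$ is fixed small enough in terms of them.

We have $H_{yy}=I+O(\rho^2)$ and $\nabla_yf=y+O(\rho^2)$. Define

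$$\Lambda=-H_{yy}^{-1}H_{yx},\qquad S=H_{xx}+H_{xy}\Lambda.$$

For any vector $\chi=(\xi,\eta)$,

$$\chi^TH\chi=\xi^TS\xi+(\eta-\Lambda\xi)^TH_{yy}(\eta-\Lambda\xi). \tag{13}$$

The mixed block of the Hessian of $f_*$ is $O(|x|)$ and vanishes at $x=0$. Hence $S$ and $\Lambda$ have bounded first derivatives, and the following hold.

- (i) $\Lambda=O(\rho)$, and $S-(Y+|u|^2I+\nabla^2\psi(x))$ is $O(\rho)$ in $\mathcal C^1$.
- (ii) On the face $x=0$, both $\Lambda$ and $S-(Y+|u|^2I)$ are $O(\rho^2)$ in $\mathcal C^2$, as functions of $y$.

*Step 2: a manifold on which the gap vanishes.* Let $|u|\le\rho/4$. By (ii) and the contraction principle, the equation $S(0,Y,u)=0$ has a solution $Y(u)=O(\rho^2)$ that is 1-Lipschitz in $u$. Put $p(u)=\nabla_yf(0,Y(u),u)$.

By the contraction principle again, for each $x$ the equation $\nabla_yf(x,y)=p(u)$ has a unique solution $y(x,u)$ with $|y|\le\rho/2$. Let $\Gamma(x,u)=(x,y(x,u))$. Then $\Gamma(0,u)=(0,Y(u),u)$ and $\partial_xy=\Lambda(\Gamma)$.

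Integrate the derivative of $S(\Gamma(\cdot,u))$ along the segment from $0$ to $x$. By (i) and (12),

$$S(\Gamma(x,u))=\nabla^2\psi(x)+O(\rho|x|)\succeq0.$$

This matrix is the Hessian of $G(x)=\min_y\{f(x,y)-p(u)\cdot y\}$, so $G$ is convex. Consequently, for all $(x',y')$ in the box,

$$f(x',y')\ge G(x)+\nabla G(x)\cdot(x'-x)+p(u)\cdot y'.$$

The right side is the tangent plane of $f$ at $\Gamma(x,u)$, and it lies below $\phi$. Hence every point $w$ of the box satisfies

$$g(w)\lesssim|w-\Gamma(x,u)|^2. \tag{14}$$

*Step 3: long cells are thin.* Let $0<d\le\rho$ and $\Omega=[0,d]^m\times\{|u|\le\rho/4\}$. For a cell $C$ of an $\epsilon$-tight family, put

$$E=\{(x,u)\in\Omega:\Gamma(x,u)\in C\}.$$

Suppose that $E$ contains $(x^1,u)$, $(x^2,u)$ and $(x^3,u')$, where $\ell=|u-u'|\ge c_1\sqrt d$ and $c_1$ is a large constant. We claim that

$$|x^2-x^1|\lesssim\sqrt\epsilon/\ell. \tag{15}$$

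Let $w\in C$ be the midpoint of $\Gamma(x^1,u)$ and $\Gamma(x^3,u')$. It is within $O(d)$ of the midpoint $\bar w$ of $\Gamma(0,u)$ and $\Gamma(0,u')$. These last two points are at most $2\ell$ apart, and $S$ vanishes at both. By (ii), $S(\bar w)=-\frac14\ell^2I+O(\rho^2\ell^2)$, and so

$$S(w)=-\tfrac14\ell^2I+O(\rho^2\ell^2+d),\qquad\Lambda(w)=\Lambda(\Gamma(0,u))+O(\rho^2\ell+d).$$

The chord $\chi=\Gamma(x^2,u)-\Gamma(x^1,u)=(\xi,\eta)$ satisfies $\eta=\Lambda(\Gamma(0,u))\xi+O(d|\xi|)$. Convexity of the piece at $w$, together with (13), now gives

$$\chi^T\nabla^2q\,\chi\le\chi^TH(w)\chi\le-\tfrac18\ell^2|\xi|^2,$$

provided $\rho$ is small and $c_1$ is large. Since $q\ge0$ at both ends of the chord, $q\ge\ell^2|\xi|^2/64$ at its midpoint.

That midpoint lies in $C$ and is within $O(|\xi|^2)$ of $\Gamma(\frac12(x^1+x^2),u)$. By (3) and (14),

$$\ell^2|\xi|^2/64\le\epsilon+O(|\xi|^4).$$

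Because $|\xi|^2\le md^2\le m\ell^2/c_1^2$, the last term can be absorbed on the left. This proves (15).

*Step 4: counting.* Let $L$ be the diameter of the projection of $E$ to the variable $u$. If $L\le2c_1\sqrt d$, then $\operatorname{vol}E\lesssim d^{m+e/2}$. Otherwise, every $u$ in the projection has a partner $u'$ in it at distance at least $L/2$. By (15) and $e\ge m$,

$$\operatorname{vol}E\lesssim L^e(\sqrt\epsilon/L)^m\lesssim\epsilon^{m/2}.$$

Choose $d=\epsilon^{m/(2m+e)}$, so that the two bounds agree. The sets $E$ cover $\Omega$, whose volume is a fixed multiple of $d^m$. The number of cells is therefore $\gtrsim d^{-e/2}=\epsilon^{-\beta}$.

Finally, for large $n$ take $m=m_n-\lceil\sqrt{m_n}\rceil$. Then $e\ge m(m_n-m)\ge m\sqrt{m_n}$, and

$$\beta\ge\frac m2-\frac{m^2}e\ge\frac m2-\sqrt{m_n}=\sqrt{n/2}-O(n^{1/4}).\qquad□$$

The open set in Theorem 4 meets $\mathcal G$ and every other dense subset of $\mathcal C^4(D)$. So the infimum of the exponents valid on a dense subset of $\mathcal C^4(D)$ is $(1+o(1))\sqrt{n/2}$. This holds for boxes, for polytopes and for arbitrary pieces alike. Taking $m=1$ also shows that, for every $n\ge3$, there is an open set of functions whose envelope no finite family of pieces reproduces exactly.

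## 5 Conclusions

In dimension $n\ge2$, the finite partition of Gounaris and Floudas is replaced by a rate. With $N$ polyhedral αBB pieces, the envelope of an analytic function is approximated within $O(N^{-4/(n-1)})$, and no scheme of quadratic perturbations on convex cells does better in the worst case. The diagonal form (1) is thus already optimal in order, while the shape of the cells matters: boxes guarantee only $O(N^{-3/(n-1)})$. For typical $\mathcal C^4$ functions, the exponent in the number of pieces is asymptotic to $\sqrt{n/2}$, and boxes attain it.

These results concern the number of pieces. The constants may grow quickly with $n$, the algorithm of Sect. 2 uses exact curvature bounds rather than interval estimates, and we have not analysed its running time. The lower bounds do not apply to arbitrary lifted formulations. We have not determined the exact typical exponent in each dimension, or the exact exponent for $\mathcal C^k$ functions with $4<k<\infty$.

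## References

Adjiman, C.S., Dallwig, S., Floudas, C.A., Neumaier, A.: A global optimization method, αBB, for general twice-differentiable constrained NLPs I. Theoretical advances. Comput. Chem. Eng. **22**, 1137–1158 (1998)

Ahmadi, A.A., Zhang, J.: Complexity aspects of local minima and related notions. Adv. Math. **397**, 108119 (2022)

Barvinok, A.I.: Problems of distance geometry and convex properties of quadratic maps. Discrete Comput. Geom. **13**, 189–202 (1995)

Bompadre, A., Mitsos, A.: Convergence rate of McCormick relaxations. J. Glob. Optim. **52**, 1–28 (2012)

Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)

Dym, N.: Quasi branch and bound for smooth global optimization. arXiv:2005.13728 (2020)

Epperly, T.G.W., Pistikopoulos, E.N.: A reduced space branch and bound algorithm for global optimization. J. Glob. Optim. **11**, 287–311 (1997)

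Fefferman, C., Phong, D.H.: On positivity of pseudo-differential operators. Proc. Natl. Acad. Sci. USA **75**, 4673–4674 (1978)

Gounaris, C.E., Floudas, C.A.: Tight convex underestimators for $\mathcal C^2$-continuous problems: I. Univariate functions. J. Glob. Optim. **42**, 51–67 (2008a)

Gounaris, C.E., Floudas, C.A.: Tight convex underestimators for $\mathcal C^2$-continuous problems: II. Multivariate functions. J. Glob. Optim. **42**, 69–89 (2008b)

Kumar, K., Bajaj, I.: A cubic underestimator for deterministic global optimization. arXiv:2610.33836 (2026)

Maranas, C.D., Floudas, C.A.: Global minimum potential energy conformations of small molecules. J. Glob. Optim. **4**, 135–170 (1994)

McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: Part I. Math. Program. **10**, 147–175 (1976)

McDonald, C.M., Floudas, C.A.: Global optimization for the phase and chemical equilibrium problem: application to the NRTL equation. Comput. Chem. Eng. **19**, 1111–1141 (1995)

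Meyer, C.A., Floudas, C.A.: Convex underestimation of twice continuously differentiable functions by piecewise quadratic perturbation: spline αBB underestimators. J. Glob. Optim. **32**, 221–258 (2005)

Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)

Oberman, A.M.: The convex envelope is the solution of a nonlinear obstacle problem. Proc. Am. Math. Soc. **135**, 1689–1694 (2007)

Pataki, G.: On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res. **23**, 339–358 (1998)

Pirani, F.M.: DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319 (2026)

Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)

Skjäl, A., Westerlund, T., Misener, R., Floudas, C.A.: A generalization of the classical αBB convex underestimation via diagonal and nondiagonal quadratic terms. J. Optim. Theory Appl. **154**, 462–490 (2012)

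van den Dries, L.: A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. Bull. Am. Math. Soc. **15**, 189–193 (1986)

van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)

Vavasis, S.A.: Approximation algorithms for indefinite quadratic programming. Math. Program. **57**, 279–311 (1992)

Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Springer (2004)

Zhu, H., He, T., Tawarmalani, M.: Axis-aligned relaxations for mixed-integer nonlinear programming. arXiv:2603.18458 (2026)
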